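\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\pp}{\mathbf{P}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\piN}{\pi^{N}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
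\newtheorem{defi}{Definition}

\title{The Limits of Align and Steer in Restless Bandits:\\ A Generic $1/\sqrt{N}$ Barrier and a Model That Defeats Every Look-Ahead Window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yan's ``align and steer'' strategy for the average-reward restless $N$-armed bandit holds as much of the population as possible at an optimal stationary state, and leaves the designer free to steer the rest. We prove two limits on this freedom. First, for almost every model, every align and steer policy falls short of the optimum by $\Theta(1/\sqrt N)$, even if its steering depends on $N$ and on the whole history. The benchmark is the true $N$-armed optimum, not its linear programming bound. Second, we consider steering by model predictive control without terminal reward, with activation counts rounded up or down. We construct five-state models on which, for large $N$, this policy earns an arbitrarily small fraction of the optimum for every look-ahead window, although each arm restarts from a fixed state with probability $1/2$ at every step. The same failure occurs without alignment. The constant $1/2$ is sharp: a non-degenerate model with ergodicity coefficient below $1/2$ has the exponential turnpike property, and a finite window gives a gap of $\calO(1/\sqrt N)$.
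\end{abstract}

\section{Introduction}

In the Restless Bandit (RB) problem \cite{whittle}, a fixed fraction of $N$ identical Markovian arms is activated at each step so as to maximize the long-run average reward. Yan \cite{yan} approached it through a deterministic control problem and introduced the align and steer strategy, which Goldsztajn and Avrachenkov \cite{ga} found independently. The population is split into the largest multiple of an optimal stationary state, which is held in place, and a residual, which is handed to a steering rule. With linear steering, the gap is $o(1)$ under a reachability assumption \cite{yan}. Experiments there favor steering by Model Predictive Control (MPC). Two matters are left open: the convergence rate, and the role of the turnpike property in choosing the look-ahead window. This paper shows how far a better steering rule or a longer window can take the strategy.

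\textbf{Contributions:}
\begin{itemize}
\item For Lebesgue-almost every model, every align and steer policy is $\Theta(1/\sqrt N)$ below the optimal $N$-armed value (Theorem~\ref{thm:rate}). On these models the steering rule affects only the constant.
\item We give non-degenerate five-state models, with ergodicity coefficient $1/2$, on which MPC without terminal reward loses almost all of the reward for every window once $N$ is large, with or without alignment (Theorem~\ref{thm:mpc}). Controls are rounded as in Definition~\ref{def:as}.
\item No non-degenerate example of this kind has a smaller coefficient. Below $1/2$ the exponential turnpike property holds, and MPC steering with a finite window is asymptotically optimal (Theorem~\ref{thm:turnpike}).
\end{itemize}

\textbf{Notations:} Vectors are rows, $\bx\cdot\by$ is the inner product, $\norm{\cdot}$ is the $\mathcal L^1$-norm, and $\be_s$ is a unit vector. The simplex over arm states is $\Delta$. Capitals $\bX,\bU$ refer to the $N$-armed system. The letter $C$ denotes constants that do not depend on $N$ and may change from line to line.

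\section{Problem Setup and Literature Review}

\subsection{Model Description}

An arm has $S\ge2$ states, transition matrices $\pp^0,\pp^1$ with rows $\pp^a_s$, and rewards $r^a_s$. We fix a rational $\alpha\in(0,1)$ and consider those $N$ for which $\alpha N$ is an integer. A population state is a vector $\bx\in\Delta$. A control lists the active mass in each arm state, and belongs to
\[
\calU(\bx):=\Big\{\bu \;\Big|\; \mathbf 0\le\bu\le\bx,\ \textstyle\sum_su_s=\alpha\Big\}.
\]
With $y_{s,1}:=u_s$ and $y_{s,0}:=x_s-u_s$, put
\[
\phi(\bx,\bu):=\sum_{s,a}y_{s,a}\pp^a_s,\qquad R(\bx,\bu):=\sum_{s,a}y_{s,a}r^a_s .
\]
A \emph{trajectory} is a sequence with $\bu(t)\in\calU(\bx(t))$ and $\bx(t+1)=\phi(\bx(t),\bu(t))$.

In the $N$-armed system, $N\bX$ and $N\bU$ are integer vectors and the arms move independently. Thus $\bX(t+1)=\phi(\bX(t),\bU(t))+\calE(t)$, where, given the past, $\calE(t)$ is an average of $N$ independent centered vectors and $\E\norm{\calE(t)}^2\le S/N$. The value $V_{\piN}$ of a policy is the long-run average of $\E R(\bX(t),\bU(t))$. If this limit does not exist, our bounds hold for both the lower and the upper limit. The optimal value is $V_N^*$. It is at most the value of the static problem
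\begin{equation}\label{eq:static}
V_e^*:=\max\{R(\bx,\bu)\mid \bx\in\Delta,\ \bu\in\calU(\bx),\ \bx=\phi(\bx,\bu)\}.
\end{equation}
Fix a solution $(\bx^*,\bu^*)$. As in \cite{gn}, the model is \emph{non-degenerate} if this solution is unique, all entries of $\bx^*$ are positive, and exactly one state $n$ has $0<u_n^*<x_n^*$. The \emph{ergodicity coefficient} is
\[
\rho:=\max_{a,s,s'}\tfrac12\norm{\pp^a_s-\pp^a_{s'}} .
\]
The models in our three theorems are communicating, so the multichain refinement of \eqref{eq:static} used in \cite{yan} makes no difference.

We need a standard coupling estimate, proved in Section~\ref{sec:lemmas}.

\begin{lem}[Lipschitz Value Functions]\label{lem:lip}
Consider the deterministic or the $N$-armed system, with a one-step cost that is $K_0$-Lipschitz in $\by$. One step of dynamic programming maps a $K$-Lipschitz function of the state to a $(K_0+\rho K)$-Lipschitz function.
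\end{lem}

\subsection{The Policies}

Let $\delta(\bx):=\max\{\delta\ge0\mid\bx\ge\delta\bx^*\}$ be the maximum alignment coefficient of \cite{yan}.

\begin{defi}[Align and Steer Policy]\label{def:as}
At a state $\bX$ with $\delta:=\delta(\bX)<1$, an align and steer policy forms the residual $\hat\bx:=(\bX-\delta\bx^*)/(1-\delta)$, selects a \emph{steering control} $\hat\bu\in\calU(\hat\bx)$, and sets
\[
\overline\bU:=\delta\bu^*+(1-\delta)\hat\bu .
\]
If $\delta=1$, it sets $\overline\bU:=\bu^*$. It then applies any $\bU\in\calU(\bX)$ with $NU_s\in\{\lfloor N\overline U_s\rfloor,\lceil N\overline U_s\rceil\}$ for all $s$. Both choices may be random and may depend on $N$ and on the history.
\end{defi}

Linear steering takes $\hat\bu=\alpha\hat\bx$. For a window $T\ge1$, let $J_T(\bx)$ be the largest total reward of a $T$-step trajectory from $\bx$. An \emph{MPC control} at $\bx$ is the first control of a maximizing trajectory. As in \cite{yan}, there is no terminal reward. The policy $\piN_{\text{align\&MPC}}$ steers with an MPC control at $\hat\bx$. The policy $\piN_{\text{MPC}}$ omits alignment: it takes an MPC control at $\bX$ and rounds it in the same way.

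\subsection{Comparison with Related Works}

A gap of $\calO(1/\sqrt N)$ is achievable under an aperiodic unichain assumption \cite{hong-uni}. Exponentially small gaps are achievable on non-degenerate models with, in addition, a uniform global attractor \cite{ggy} or local stability \cite{hong-exp}; see \cite{hong-wc} for an $\calO(1/N)$ extension to weakly-coupled MDPs. For align and steer policies, \cite{yan,ga} give no rate. In the other direction, Hong et al.\ \cite{hong-exp} prove $V_e^*-V_N^*=\Omega(1/\sqrt N)$ for a class of locally unstable models. This measures the looseness of \eqref{eq:static}, and it does not separate any policy from the optimal one. Theorem~\ref{thm:rate} gives such a separation, for stable and unstable models alike. The idea of reaching the true optimum through a Gaussian control problem appears, for finite horizons, in Yan, Wang and Ying \cite{ywy}.

Gast and Narasimha \cite{gn} prove, under a mixing assumption, that MPC with a long window is nearly optimal when a dual multiplier of the static problem serves as terminal reward. They remark that this term can be dropped. Theorem~\ref{thm:mpc} and Section~\ref{sec:atmost} show that in general it cannot. Receding horizons are known to fail when optimal operation is periodic, both in MDPs \cite{lanery} and in economic MPC \cite{mg,schwenkel}. Our example borrows their mechanism, in which the planner keeps waiting for a better phase. Here, however, each arm is aperiodic and fast mixing under every policy, and a steady state is optimal. The oscillation is created by the budget.

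\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Policies & Assumptions & Gap \\ \hline
Linear steering \cite{yan} & Reachability & $o(1)$ \\ \hline
Two-set \cite{hong-exp} & Aperiodic unichain, non-degenerate, locally stable & $e^{-\Omega(N)}$ \\ \hline
All policies \cite{hong-exp} & Regular unstable & $\Omega(1/\sqrt N)$ to $V_e^*$ \\ \hline
MPC with terminal reward \cite{gn} & Mixing, window chosen from $\epsilon$ & $\epsilon+\calO(1/\sqrt N)$ \\ \hline
Every steering rule [this work] & Almost every model & $\Theta(1/\sqrt N)$ to $V_N^*$ \\ \hline
MPC without terminal reward [this work] & An example with $\rho=1/2$, every window & $\Omega(1)$ to $V_N^*$ \\ \hline
\end{tabular}
\end{table}

\textbf{Roadmap:} Section~\ref{sec:rate} shows that a gap of $o(1/\sqrt N)$ would make alignment exactly optimal in a Gaussian limit problem, and that this forces a linear relation among the rewards. Section~\ref{sec:mpc} solves the MPC problem of our example for all windows, and shows that noise destroys any aligned mass.

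\section{The Price of Alignment}\label{sec:rate}

\subsection{An Upper Bound}

For continuous steering rules, \cite{ga} obtains asymptotic optimality from the escape condition in the next lemma. We need a rate, which we prove in Section~\ref{sec:lemmas}.

\begin{lem}[Escape from the Boundary Gives a Rate]\label{lem:escape}
Let $\Gamma$ be a closed set of pairs $(\bx,\bu)$ with $\bx\in\Delta$ and $\bu\in\calU(\bx)$. Suppose that no infinite trajectory in $\Gamma$ has $\delta(\bx(t))=0$ for all $t$. Then every align and steer policy whose pairs $(\hat\bx,\hat\bu)$ lie in $\Gamma$ satisfies
\[
\limsup_{t\to\infty}\E[1-\delta(\bX(t))]\le C/\sqrt N,\qquad R(\bx^*,\bu^*)-V_{\piN}\le C/\sqrt N,
\]
where $C$ depends only on the model, on $(\bx^*,\bu^*)$ and on $\Gamma$.
\end{lem}

The proof uses only that $(\bx^*,\bu^*)$ is stationary. Under linear steering, the support of $\bx(t)$ contains the support reached by any other controls. So the reachability assumption of \cite{yan} implies the escape condition for linear steering, and the $o(1)$ of \cite[Theorem 2]{yan} is in fact $\calO(1/\sqrt N)$.

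\subsection{Coordinates Around the Stationary Point}

Assume that the model is non-degenerate. For $s\ne n$, let $a(s)$ be the action that $(\bx^*,\bu^*)$ uses in state $s$. Let $w_s:=y_{s,1-a(s)}$ be the mass taking the other action, so that $\bw\in\mathbb R_+^{S-1}$. Strict complementarity in \eqref{eq:static} gives $\lambda\in\mathbb R$ and $\bh\in\mathbb R^S$ such that
\begin{equation}\label{eq:dual}
c^a_s:=V_e^*+\lambda(a-\alpha)+h_s-\pp^a_s\cdot\bh-r^a_s
\end{equation}
is zero when $y^*_{s,a}>0$ and positive otherwise. Write $c_s:=c_s^{1-a(s)}>0$ for $s\neq n$. Summing \eqref{eq:dual} against $\by$ yields
\begin{equation}\label{eq:loss}
V_e^*-R(\bx,\bu)=\bc\cdot\bw+\bh\cdot(\phi(\bx,\bu)-\bx).
\end{equation}
The last term telescopes in expectation. Hence $V_e^*-V_{\piN}$ is the long-run average of $\E[\bc\cdot\bw]$.

Put $\bz:=\bx-\bx^*$, an element of $\calZ:=\{\bz\mid\sum_sz_s=0\}$. Define a linear map $\Phi$ on $\calZ$, and a matrix $\Psi$ with rows $\Psi_s\in\calZ$, by
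\[
(\be_s-\be_n)\Phi:=\pp^{a(s)}_s-\pp^{a(s)}_n,\qquad
\Psi_s:=\pp^{1-a(s)}_s-\pp^{1-a(s)}_n-(\be_s-\be_n)\Phi\qquad(s\ne n).
\]
The budget gives $\sum_s(y_{s,a}-y^*_{s,a})=0$ for each $a$. Therefore
\begin{equation}\label{eq:dyn}
\phi(\bx,\bu)-\bx^*=\sum_{s\ne n}\sum_a(y_{s,a}-y^*_{s,a})(\pp^a_s-\pp^a_n)=\bz\Phi+\bw\Psi .
\end{equation}
Local stability in the sense of \cite{hong-exp} means that $\Phi$ has spectral radius below one. In general, let $\calZ^-:=\{\bz\in\calZ\mid\bz\Phi^k\to\mathbf 0\}$.

\begin{defi}[Transversal Model]
A non-degenerate model is \emph{transversal} if no linear form $\nu$ on $\calZ$ both vanishes on $\calZ^-$ and satisfies $c_s+\nu(\Psi_s)=0$ for all $s\ne n$.
\end{defi}

Every locally stable model is transversal, since then $\calZ^-=\calZ$.

We next express alignment in these coordinates. For $\bz\in\calZ$, let
\[
m(\bz):=\max_s(-z_s/x^*_s),\qquad \bv(\bz):=\bz+m(\bz)\bx^*\ge\mathbf 0 .
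\]
Then $m(\bx-\bx^*)=1-\delta(\bx)$ and $\norm\bz\le2m(\bz)$. Each $\bq$ with $\mathbf 0\le\bq\le\bv(\bz)$ and $\sum_sq_s=\alpha m(\bz)$ defines a vector $\bw$, by $w_s=q_s$ if $a(s)=0$ and $w_s=v_s(\bz)-q_s$ if $a(s)=1$. Let $\calW(\bz)$ be the set of these vectors. Before rounding, they are exactly the choices open to an align and steer policy. The map $\calW$ has a closed graph, $\calW(\tau\bz)=\tau\calW(\bz)$ for $\tau>0$, and $\norm\bw\le m(\bz)$ on $\calW(\bz)$.

When the residual sits in a single arm state, the steering rule has no choice:
\begin{equation}\label{eq:vertex}
\calW(\be_s-\bx^*)=\{\beta_s\be_s\}\quad\text{for }s\ne n,\qquad\text{where }\beta_s\in\{\alpha,1-\alpha\}.
\end{equation}
These forced actions cost $\beta_sc_s$ per unit of residual. In an unstable model, however, the optimal policy also pays for such actions in order to remain near $\bx^*$. We must rule out that alignment pays for exactly the right ones.

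\subsection{The Lower Bound}

\begin{thm}[No Steering Rule Beats $1/\sqrt N$]\label{thm:rate}
Consider a non-degenerate, transversal model whose transition probabilities are all positive. There are $\kappa,C>0$ and $N_0$ such that, for all $N\ge N_0$, all initial states and all align and steer policies,
\[
\frac{\kappa}{\sqrt N}\le V_N^*-V_{\piN}\le\frac{C}{\sqrt N}.
\]
For fixed $S$ and $\alpha$, Lebesgue-almost every $(\pp^0,\pp^1,\mathbf r^0,\mathbf r^1)$ satisfies the hypotheses.
\end{thm}

\begin{proof}
By positivity, $\rho<1$ and every trajectory has $\delta>0$ after one step. So Lemma~\ref{lem:escape} applies with $\Gamma$ the set of all feasible pairs. This proves the upper bound, and shows that $g_N:=\sqrt N(V_e^*-V_N^*)$ is bounded. Suppose that the lower bound fails. Then there are align and steer policies along a sequence $N\to\infty$ with
\begin{equation}\label{eq:contra}
\sqrt N\,(V_N^*-V_{\piN})\to0 .
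\end{equation}

\emph{Step One: a Gaussian limit.} By Lemma~\ref{lem:lip}, the optimal discounted costs of the $N$-armed system with cost $\bc\cdot\bw$ are $K$-Lipschitz, where $K:=\max_sc_s/(1-\rho)$. The state space is finite. Letting the discount factor tend to one therefore gives a $K$-Lipschitz solution $F_N$ of the optimality equation
\[
g_N/\sqrt N+F_N(\bX)=\min_{\bU}\big\{\bc\cdot\bw+\E F_N(\phi(\bX,\bU)+\calE)\big\}.
\]
Rescale by $\zeta:=\sqrt N(\bX-\bx^*)$ and $\omega:=\sqrt N\bw$. The pair $(\zeta,\omega)$ determines $(\bX,\bU)$, and we call it $N$-feasible if it arises from an $N$-armed state and control. Extend $H_N(\zeta):=\sqrt NF_N(\bX)$ to a $K$-Lipschitz function on $\calZ$, and add a constant so that $H_N(\mathbf 0)=0$. By \eqref{eq:dyn}, every $N$-feasible pair has
\[
D_N(\zeta,\omega):=\bc\cdot\omega+\E H_N(\zeta\Phi+\omega\Psi+\sqrt N\calE)-H_N(\zeta)-g_N\ge0 .
\]
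By telescoping, the long-run average of $\E D_N$ under a policy equals $\sqrt N(V_N^*-V_{\piN})$.

Pass to a subsequence on which $g_N\to g$ and $H_N\to H$ locally uniformly. Suppose that $N$-feasible pairs $(\zeta_N,\omega_N)$ converge to $(\zeta,\omega)$ along any further subsequence. Then $\by\to\by^*$. By the central limit theorem, $\sqrt N\calE$ converges in law to a centered Gaussian vector $\xi$ with covariance
\[
\sum_{s,a}y^*_{s,a}\big(\operatorname{diag}\pp^a_s-(\pp^a_s)^\top\pp^a_s\big).
\]
Since the rows $\pp^a_s$ are positive, $\xi$ has a positive density on $\calZ$. The second moments are bounded and the $H_N$ are uniformly Lipschitz, so
\begin{equation}\label{eq:limit}
D_N(\zeta_N,\omega_N)\to D(\zeta,\omega):=\bc\cdot\omega+\overline H(\zeta\Phi+\omega\Psi)-H(\zeta)-g,
\end{equation}
where $\overline H(\bz):=\E H(\bz+\xi)$ is continuously differentiable. Every point of $\calZ\times\mathbb R_+^{S-1}$ is a limit of $N$-feasible pairs, because $\bx^*$ is positive and $0<u_n^*<x_n^*$. Hence $D\ge0$ on this set.

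\emph{Step Two: alignment is optimal in the limit.} We claim that
\begin{equation}\label{eq:zero}
\text{for every }\zeta\in\calZ\text{ there is }\omega\in\calW(\zeta)\text{ with }D(\zeta,\omega)=0 .
\end{equation}
Suppose that this fails at $\zeta_0$. After rounding, an align and steer policy uses an $\omega$ within $S/\sqrt N$ of $\calW(\zeta)$. There are then an open ball $O\ni\zeta_0$ in $\calZ$ and a number $\kappa_0>0$ such that, for large $N$, all such pairs with $\zeta\in O$ have $D_N\ge\kappa_0$. Otherwise \eqref{eq:limit} and the closed graph of $\calW$ would produce a zero of $D(\zeta_0,\cdot)$ in $\calW(\zeta_0)$.

By Lemma~\ref{lem:escape} and Markov's inequality, there is an $m_0$, independent of $N$, with $\mathbb P(m(\zeta(t))\le m_0)\ge1/2$ for all large $t$. On this event $(\zeta(t),\omega(t))$ lies in a fixed compact set. Along any convergent sequence of $N$-feasible pairs in that set, the lower limit of the probability of moving into $O$ is at least $\mathbb P(\zeta\Phi+\omega\Psi+\xi\in O)>0$. By compactness, this probability is at least some $\kappa_1>0$ for all large $N$, uniformly on the set. The long-run average of $\E D_N$ is thus at least $\kappa_0\kappa_1/2$. This contradicts \eqref{eq:contra} and proves \eqref{eq:zero}.

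\emph{Step Three: transversality is violated.} From $D\ge0$ and \eqref{eq:zero},
\begin{equation}\label{eq:bellman}
H(\zeta)+g=\min_{\omega\ge\mathbf 0}\{\bc\cdot\omega+\overline H(\zeta\Phi+\omega\Psi)\}.
\end{equation}
Let $\sigma(\bz):=\sup_\zeta|H(\zeta+\bz)-H(\zeta)|$. Equation~\eqref{eq:bellman} gives $\sigma(\bz)\le\sigma(\bz\Phi)$, and so $\sigma(\bz)\le K\norm{\bz\Phi^k}$ for all $k$. Thus $H$ and $\overline H$ are invariant under translation by $\calZ^-$. In particular the differential $\nu:=d\overline H(\mathbf 0)$ vanishes on $\calZ^-$.

Now take $s\ne n$ and $\zeta=\tau(\be_s-\bx^*)$ with $\tau>0$. By \eqref{eq:vertex} and \eqref{eq:zero}, the minimum in \eqref{eq:bellman} is attained at $\omega=\tau\beta_s\be_s$. Since $\omega_s>0$, the derivative in $\omega_s$ is zero there:
\[
c_s+d\overline H(\zeta\Phi+\omega\Psi)(\Psi_s)=0 .
\]
Letting $\tau\downarrow0$ gives $c_s+\nu(\Psi_s)=0$ for every $s\ne n$. This contradicts transversality and proves the lower bound.

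\emph{Step Four: the hypotheses are generic.} Almost every $(\pp^0,\pp^1)$ is positive, and then every feasible $\bx$ in \eqref{eq:static} is positive. In the variables $\by$, the equality constraints of \eqref{eq:static} have rank at most $S+1$. So a vertex uses both actions in at most one state. If there is no such state, some deterministic single-armed policy has activation frequency exactly $\alpha$. That frequency is a rational function of $(\pp^0,\pp^1)$. It is not identically $\alpha$, as one sees by making all rows equal. Hence this case has measure zero. For almost every reward the optimum is a unique vertex, so almost every model is non-degenerate.

For transversality, we first show that $\calZ^-\ne\{\mathbf 0\}$. Each vector $(\be_s-\be_n)\Phi$ lies in $\calZ$ and has norm at most $2\rho$. It is therefore $\rho$ times a convex combination of vectors $\be_i-\be_j$. In the basis $(\be_s-\be_n)_{s\ne n}$, any $S-1$ vectors of the form $\be_i-\be_j$ have determinant $0$ or $\pm1$, by total unimodularity of directed incidence matrices. Multilinearity gives
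\[
|\det\Phi|\le\rho^{S-1}<1 ,
\]
so $\Phi$ has an eigenvalue inside the unit circle.

Fix the transition matrices and one of the finitely many patterns $(n,a(\cdot))$. The vectors $\bc$ that violate transversality lie in a subspace of dimension at most $S-2$. By \eqref{eq:dual}, the rewards are a linear function of $\bc$, $V_e^*$, $\lambda$, and $\bh$ modulo constants. The exceptional rewards therefore lie in a subspace of $\mathbb R^{2S}$ of dimension at most $(S-2)+(S+1)=2S-1$. Fubini's theorem completes the proof.
\end{proof}

\section{Model Predictive Control and the Look-Ahead Window}\label{sec:mpc}

\subsection{A Five-State Model}

Let $\alpha=1/2$ and $0<\eta<1/8$. The arm states are $o,A,A',B,B'$. From every state and under either action, an arm jumps to $o$ with probability $1/2$. The table gives the remaining half of each row, and the rewards.
\[
\begin{array}{c|cc|cc}
s&\pp^0_s-\frac12\be_o&r^0_s&\pp^1_s-\frac12\be_o&r^1_s\\[2pt]\hline
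o&\frac12\be_B&0&\frac12\be_A&0\\[2pt]
A&(\frac12-\eta)\be_A+\eta\be_B&2\eta&\frac12\be_{B'}&1\\[2pt]
A'&(\frac12-\eta)\be_A+\eta\be_B&0&\frac12\be_B&1\\[2pt]
B&\frac12\be_{A'}&0&(\frac12-\eta)\be_B+\eta\be_A&\eta\\[2pt]
B'&\frac12\be_A&0&(\frac12-\eta)\be_B+\eta\be_A&0
\end{array}
\]
Here $\rho=1/2$, and every stationary single-armed policy is unichain and aperiodic. The matrix $(\pp^0+\pp^1)/2$ is irreducible and aperiodic, so the reachability assumption of \cite{yan} holds.

\begin{thm}[No Window Is Long Enough]\label{thm:mpc}
This model is non-degenerate, and $V_N^*\to V_e^*=1/4$. There is $N_0(\eta)$ such that, for all even $N\ge N_0(\eta)$, all windows $T\ge1$ and all initial states,
\[
V_{\piN_{\textup{align\&MPC}}}\le2\eta\qquad\text{and}\qquad V_{\piN_{\textup{MPC}}}\le2\eta .
\]
This holds for every choice among MPC controls and every rounding allowed by Definition~\ref{def:as}.
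\end{thm}

In particular, the window may grow with $N$ at any speed, and the system may start at $\bx^*$.

The mechanism is as follows. The optimal stationary control activates $A,A'$, leaves $B,B'$ passive, and spends the rest of the budget on $o$. An excess of arms in $\{A,A'\}$ takes budget from $o$, which sends more arms to $B$. As a result the imbalance $x_A+x_{A'}-x_B-x_{B'}$ changes sign at each step without shrinking, so $\Phi$ has the eigenvalue $-1$. A finite-horizon planner prefers one phase of this oscillation and pays for a delay to obtain it. As the horizon recedes, it pays again at every step. This cuts off the supply of one primed state, and without that state nothing can be aligned.

\subsection{Solving All Windows}

\begin{lem}[Every Window Gives a Priority Rule]\label{lem:priority}
For each $T\ge1$ there is a vector $\mathbf I_T$ such that, for all $\bx\in\Delta$, the MPC controls at $\bx$ are the maximizers of $\bu\cdot\mathbf I_T$ over $\calU(\bx)$. For even $T$, the entries at $o$ and $A'$ are strictly above the other three. For odd $T$, the entries at $o$ and $B'$ are strictly below the other three.
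\end{lem}

\begin{proof}
We show by induction that on the slice $\{x_o=1/2\}$ we have $J_T(\bx)=\text{const}+\bp_T\cdot\bx$, with $p_T(o)=0$. Start from $\bp_0=\mathbf 0$. Given $\bp=\bp_{T-1}$, set
\[
Q(s,a):=r^a_s+(\pp^a_s-\pp^a_o)\cdot\bp ,
\]
so that $Q(o,0)=Q(o,1)=0$. Every successor $\phi(\bx,\bu)$ lies in the slice, and each action has total mass $1/2$. Hence, for all $\bx\in\Delta$,
\[
R(\bx,\bu)+J_{T-1}(\phi(\bx,\bu))=\text{const}+\sum_{s,a}y_{s,a}Q(s,a).
\]
This gives the first claim, with $I_T(s):=Q(s,1)-Q(s,0)$. When $x_o=1/2$, any assignment of actions outside $o$ can be completed to a feasible control. So the induction continues with $p_T(s)=\max_aQ(s,a)$.

Write $d:=p(A)-p(B)$, $k:=(1-\eta)d$, $f_A:=p(A)-p(A')$ and $f_B:=p(B)-p(B')$. Then
\begin{equation}\label{eq:Q}
\begin{array}{c|c|c|c}
s&Q(s,0)&Q(s,1)&Q(s,1)-Q(s,0)\\\hline
A&2\eta+(\frac12-\eta)d&1-\frac12d-\frac12f_B&1-2\eta-k-\frac12f_B\\[2pt]
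A'&(\frac12-\eta)d&1-\frac12d&1-k\\[2pt]
B&\frac12d-\frac12f_A&\eta-(\frac12-\eta)d&\eta-k+\frac12f_A\\[2pt]
B'&\frac12d&-(\frac12-\eta)d&-k
\end{array}
\end{equation}
We claim that the quantities attached to $\bp_T$ satisfy
\[
\begin{array}{llll}
k=\eta-\eta^{T+1},&f_A\ge0,&f_B=0&\text{for even }T,\\
k=1-2\eta+\eta^{T+1},&f_A=0,&f_B\ge0&\text{for odd }T.
\end{array}
\]
This holds for $T=0$. Assume it for $T-1$.

If $T$ is odd, then $k=\eta-\eta^T$. So $I_T(A)$ and $I_T(A')$ are positive, $I_T(B)\ge\eta^T>0$, and $I_T(B')\le0$. Taking maxima in \eqref{eq:Q}, the new values are $d^+=1-\eta-\eta d$, $f_A^+=0$ and $f_B^+=\eta-k=\eta^T$. Thus $k^+=(1-\eta)^2-\eta k=1-2\eta+\eta^{T+1}$.

If $T$ is even, then $k=1-2\eta+\eta^T$. So $I_T(A')=2\eta-\eta^T>0$, $I_T(A)\le-\eta^T<0$, and $I_T(B)$ and $I_T(B')$ are negative. The new values are $d^+=2\eta-\eta d$, $f_A^+=2\eta-1+k=\eta^T$ and $f_B^+=0$. Thus $k^+=2\eta(1-\eta)-\eta k=\eta-\eta^{T+1}$.

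Since $I_T(o)=0$, these signs prove the lemma.
\end{proof}

\subsection{The Aligned Mass Dies Out}

\begin{proof}[Proof of Theorem~\ref{thm:mpc}]
\emph{Step One: the static problem.} Use \eqref{eq:Q} with $\bp=\frac12(\be_A+\be_{A'})$, so that $d=1/2$ and $f_A=f_B=0$. For $s\ne o$ we get $Q(s,a)-p(s)\le1/4$, with equality exactly at $(A,1)$, $(A',1)$, $(B,0)$ and $(B',0)$. A stationary point has $x_o=1/2$ and $\phi\cdot\bp=\bx\cdot\bp$. Therefore
\[
R=\tfrac12(\pp^0_o+\pp^1_o)\cdot\bp+\sum_{s\ne o}\sum_ay_{s,a}\big(Q(s,a)-p(s)\big)\le\tfrac18+\tfrac18 .
\]
Equality holds if and only if those four pairs are the only ones used outside $o$. In that case $u_o=x_B+x_{B'}$, and the balance equations give $x_{A'}=x_B/2$, $x_{B'}=x_A/2$ and $x_A=(u_o+x_{B'})/2$. In the order $o,A,A',B,B'$, the unique solution is
\[
\bx^*=(\tfrac12,\tfrac16,\tfrac1{12},\tfrac16,\tfrac1{12}),\qquad \bu^*=(\tfrac14,\tfrac16,\tfrac1{12},0,0).
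\]
So the model is non-degenerate and $V_e^*=1/4$. Lemma~\ref{lem:escape} with linear steering gives $V_N^*\to1/4$.

\emph{Step Two: two properties of the policies.} Exchange $A$ with $B$, $A'$ with $B'$, and action $0$ with action $1$. This preserves the transitions, the budget, the point $(\bx^*,\bu^*)$ and the rounding rule, and it exchanges the two cases of Lemma~\ref{lem:priority}. We may therefore assume that $T$ is even until rewards are computed in Step Five.

Call a state \emph{stalled} if $X_{B'}=0$ and $X_o+X_{A'}\ge1/2$. Let $M:=NX_{B'}$. Both policies have the following properties.
\begin{itemize}
\item[(a)] If $X_o\ge1/2$, then $NU_A\le2M$.
\item[(b)] At a stalled state, only arms in $o$ and $A'$ are active.
\end{itemize}
For (a), the residual has $\hat x_o\ge1/2$, so $\hat u_A=0$ by Lemma~\ref{lem:priority}. Hence $\overline U_A=\delta(\bX)/6\le2X_{B'}$, while $\overline U_A=0$ without alignment. The bound survives rounding because $2M$ is an integer. For (b), note that $\delta(\bX)=0$ and apply the same lemma.

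Only active arms in $A$ can enter $B'$, each with probability $1/2$. So, as long as $X_o\ge1/2$, the count $M$ is dominated by a critical branching process. Also, $M=0$ after any step from a stalled state.

\emph{Step Three: extinction is not too unlikely.} Let
\[
\kappa_0:=\inf_{j\ge0}\mathbb P\big(\mathrm{Bin}(2j,\tfrac12)\ge j+\sqrt j\big).
\]
Each term is positive, and the terms have a positive limit by the central limit theorem. So $\kappa_0>0$.

From any state, one step gives $X_o\ge1/2$ with probability at least $1/2$. Suppose now that $X_o\ge1/2$, so that $2M\le N$. By (a), we can choose a set of $2M$ arms containing all active arms in $A$. With probability at least $\kappa_0$, at least $M+\sqrt M$ of them jump to $o$. Independently, with probability at least $1/2$, at least half of the other arms do so. On both events the next state again has $X_o\ge1/2$, and its count $M^+$ is at most $M-\sqrt M$. This implies $\sqrt{M^+}\le\max\{\sqrt M-\frac12,0\}$.

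Consequently, after any history, with probability at least $e^{-C\sqrt N}$ the state $1+\lceil2\sqrt N\rceil$ steps later has $M=0$ and $X_o\ge1/2$.

\emph{Step Four: recovery is exponentially unlikely.} Call a step \emph{calm} if all coordinates of $\calE$ are at most $\gamma:=\eta/100$ in absolute value. By Hoeffding's inequality, a step fails to be calm with conditional probability at most $10e^{-2\gamma^2N}$. We always have $\phi_o=1/2$ and $\phi_{A'}=y_{B,0}/2\le1/4$. At a stalled state, (b) also gives
\[
\phi_A\ge\tfrac12U_o\ge\tfrac12(\tfrac12-X_{A'}),\qquad\phi_B\ge\eta X_A,\qquad\phi_{A'}=\tfrac12X_B .
\]
Consider the four conditions
\[
X_{A'}\le0.3,\qquad X_A\ge0.09,\qquad X_B\ge0.08\,\eta,\qquad X_{A'}\ge0.03\,\eta .
\]
After a calm step from a stalled state, the first condition holds. Each of the others holds if its predecessor in the list held before the step.

Let $\calT$ be the set of stalled states that satisfy all four conditions. A calm step from $\calT$ stays in $\calT$, because it ends with $M=0$ and $X_o+X_{A'}\ge\frac12-\gamma+0.03\,\eta$. From a state with $M=0$ and $X_o\ge1/2$, four calm steps that each end with $X_o\ge1/2$ lead into $\calT$. For large $N$, each such step has conditional probability at least $1/4$. With $L:=\lceil2\sqrt N\rceil+5$, Step Three now yields
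\[
\mathbb P(\bX(t+L)\notin\calT)\le(1-e^{-C\sqrt N})\,\mathbb P(\bX(t)\notin\calT)+10Le^{-2\gamma^2N}.
\]
Hence
\[
\limsup_{t\to\infty}\mathbb P(\bX(t)\notin\calT)\le\epsilon_N:=10L\,e^{C\sqrt N-2\gamma^2N}.
\]
The bound $\epsilon_N$ tends to zero and depends only on $N$ and $\eta$.

\emph{Step Five: the reward.} Let $(\bx,\bu)$ be any limit point of the time averages of $\E(\bX(t),\bU(t))$. By linearity it is a stationary point. By Step Four and (b), each of $x_{B'},u_A,u_B$ is at most $\epsilon_N$. The remaining relations hold up to $\calO(\epsilon_N)$.

The budget and $x_o=1/2$ give $y_{o,0}=u_{A'}$. The balance equations at $A'$ and $B$ give
\[
2x_{A'}=x_B=\tfrac12y_{o,0}+\tfrac12u_{A'}+\eta(y_{A,0}+y_{A',0})\le x_{A'}+\eta/2 .
\]
Thus $x_{A'}\le\eta/2$ and $x_B\le\eta$. For even $T$ we conclude that $R\le2\eta x_A+x_{A'}\le3\eta/2$. For odd $T$ the symmetry gives $x_{A'}=0$ and $x_A\le\eta$, so $R\le x_A+\eta x_B\le3\eta/2$. In both cases the value is at most $3\eta/2+\calO(\epsilon_N)$, which is below $2\eta$ for large $N$.
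\end{proof}

\subsection{Discussion on Sharpness}

The next theorem shows that the eigenvalue of modulus one in our example is necessary, and that its coefficient $\rho=1/2$ cannot be lowered. Exponential turnpikes are classically derived from dissipativity \cite{damm} or hyperbolicity \cite{tz}. We follow the second route in Section~\ref{sec:turnpike}.

\begin{thm}[Turnpike Property and a Finite Window]\label{thm:turnpike}
Consider a non-degenerate model with $\rho<1$ for which $\Phi$ has no eigenvalue of modulus one. The last condition is automatic if $\rho<1/2$.
\begin{itemize}
\item[(i)] There are $C$ and $\theta<1$ such that, for every $T$, every optimal $T$-step trajectory satisfies $\norm{\bx(t)-\bx^*}\le C\theta^{\min\{t,T-t\}}$ for $0\le t\le T$.
\item[(ii)] There is $T_1$ such that, for each window $T\ge T_1$, we have $V_e^*-V_{\piN_{\textup{align\&MPC}}}\le C_T/\sqrt N$ for all $N$.
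\end{itemize}
\end{thm}

\section{Extension and Conclusion}

\subsection{On Inequality Budgets}\label{sec:atmost}

The model of \cite{gn} activates \emph{at most} $\alpha N$ arms. The failure of $\piN_{\text{MPC}}$ carries over once we add $3$ to every active reward in our example.

To see this, view a trajectory as the law of one randomly controlled arm. Suppose that the budget is slack at some time. Activate the arm on a further event of small probability $\epsilon$, and afterwards replay the actions of an unmodified copy. Let the two copies jump to $o$ together and coincide from then on. The bonus gains $3\epsilon$, and the original rewards lose at most $\epsilon\sum_{j\ge0}2^{-j}=2\epsilon$. So optimal trajectories always spend the whole budget, and the MPC controls are unchanged.

For large $N$, every window then earns at most $3/2+2\eta$, while the optimum is at least $3/2+1/4-o(1)$. The mixing assumption of \cite{gn} holds, and the rewards can be rescaled into $[0,1]$. The guarantee of \cite[Theorem 1]{gn} is thus false without its terminal reward. That theorem as stated is unaffected.

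\subsection{Conclusion}

Maximal alignment secures asymptotic optimality under weak assumptions, but for almost every model it fixes the gap at order $1/\sqrt N$. Steering by MPC without terminal reward can lose even asymptotic optimality, for all windows at once. Two questions remain.

\subsubsection{The Exceptional Models} We do not know whether transversality can be removed from Theorem~\ref{thm:rate}. An exception would be a locally unstable model whose Gaussian problem is solved exactly by alignment.

\subsubsection{The Length of the Window} By Theorem~\ref{thm:turnpike}, failure at all windows is not generic. It would be useful to know the sharp dependence of $T_1$ on the distance from the spectrum of $\Phi$ to the unit circle.

\section{Proofs of Two Technical Lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Take states $\bx,\bx'$ and a control at $\bx$. Pair the two populations so that the pairs in different arm states have mass $\frac12\norm{\bx-\bx'}$. Give partners the same action. This defines a feasible control at $\bx'$ with $\norm{\by-\by'}\le\norm{\bx-\bx'}$. In the $N$-armed system the pairing is arm by arm.

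Couple the transitions of partners maximally. Equal partners stay equal, and unequal partners stay unequal with probability at most $\rho$. The next states are thus within $\rho\norm{\bx-\bx'}$ of each other, in expectation for the $N$-armed system. Apply this to an optimal control at $\bx$, and then exchange $\bx$ and $\bx'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
Let $\mu$ be the smallest positive entry of $\bx^*$. Put
\[
m_t:=1-\delta(\bX(t)),\qquad(\bv_t,\bq_t):=(\bX(t),\overline\bU(t))-(1-m_t)(\bx^*,\bu^*).
\]
Then $(\bv_t,\bq_t)\in m_t\Gamma$, and $\bv_t$ vanishes at some state in the support of $\bx^*$. The error $\beps_t:=\bX(t+1)-\phi(\bX(t),\overline\bU(t))$ consists of noise and rounding, so $\E\norm{\beps_t}\le C/\sqrt N$. Linearity of $\phi$ gives $\bX(t+1)=(1-m_t)\bx^*+\phi(\bv_t,\bq_t)+\beps_t$, where $\phi(\bv_t,\bq_t)\ge\mathbf 0$. Hence
\begin{equation}\label{eq:resid}
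\bv_{t+1}=\phi(\bv_t,\bq_t)+\beps_t+(m_{t+1}-m_t)\bx^*,\qquad m_{t+1}\le m_t+\norm{\beps_t}/\mu .
\end{equation}

We claim that for some integer $L$, every sequence with these properties satisfies
\[
\sum_{t<L}\norm{\beps_t}\le m_0/L\quad\Longrightarrow\quad m_L\le(1-1/L)m_0 .
\]
Otherwise take a counterexample for each $L$. By \eqref{eq:resid} it has $m_0>0$, and
\[
1-\frac{1+1/\mu}{L}\le\frac{m_t}{m_0}\le1+\frac1{\mu L}\qquad(0\le t\le L).
\]
Divide by $m_0$ and let $L\to\infty$ along a diagonal subsequence. Since $\Gamma$ is closed, the pairs $(\bv_t,\bq_t)/m_0$ converge to points of $\Gamma$. By \eqref{eq:resid} the limits form an infinite trajectory, and $\delta=0$ all along it. This contradicts the hypothesis.

Combining the claim with the inequality in \eqref{eq:resid}, we obtain in all cases
\[
m_{t+L}\le(1-1/L)m_t+(1+1/\mu)\sum_{j=t}^{t+L-1}\norm{\beps_j}.
\]
Taking expectations gives $\limsup_t\E m_t\le C/\sqrt N$. The bound on the value follows from $|R(\bX(t),\bU(t))-R(\bx^*,\bu^*)|\le C(m_t+1/N)$.
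\end{proof}

\section{Proof of Theorem~\ref{thm:turnpike}}\label{sec:turnpike}

In the basis $(\be_s-\be_n)_{s\ne n}$, each row of $\Phi$ has $\mathcal L^1$-norm at most $2\rho$. So $\rho<1/2$ puts the spectrum strictly inside the unit circle.

In general, split $\calZ$ into the stable and unstable subspaces of $\Phi$. Along any trajectory, solve \eqref{eq:dyn} forward from a time $i$ on the first, and backward from a time $j>i$ on the second. Sum the resulting geometric series, and use that $\bw\ge\mathbf 0$ and all $c_s>0$. This gives a constant $C_1$ with
\begin{equation}\label{eq:hyp}
\sum_{t=i}^j\norm{\bz(t)}\le C_1\Big(\norm{\bz(i)}+\norm{\bz(j)}+\sum_{t=i}^{j-1}\bc\cdot\bw(t)\Big).
\end{equation}

By \eqref{eq:loss}, the optimal $T$-step trajectories from $\bx$ are those attaining
\[
W_T(\bx):=\min\Big\{\sum_{t<T}\bc\cdot\bw(t)+\bh\cdot\bx(T)\Big\}.
\]
By Lemma~\ref{lem:lip}, the functions $W_T$ have a common Lipschitz constant $K$. Staying at $\bx^*$ costs nothing, so $W_T(\bx^*)$ is nonincreasing in $T$. Therefore
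\begin{equation}\label{eq:W}
W_T(\bx)-W_{T'}(\bx')\le K\big(\norm{\bx-\bx^*}+\norm{\bx'-\bx^*}\big)\qquad\text{for }T\ge T'.
\end{equation}

\emph{Part (i).} On an optimal trajectory, the cost between times $i$ and $j$ is $W_{T-i}(\bx(i))-W_{T-j}(\bx(j))$. By \eqref{eq:hyp} and \eqref{eq:W}, there is $C_2>1$ with
\[
\sum_{t=i}^j\norm{\bz(t)}\le C_2\big(\norm{\bz(i)}+\norm{\bz(j)}\big).
\]
Fix $t$, and let $\Sigma_l:=\sum_{|i-t|\le l}\norm{\bz(i)}$ for $0\le l\le\min\{t,T-t\}$. For $l\geq1$ we get $\Sigma_l\le C_2(\Sigma_l-\Sigma_{l-1})$, that is, $\Sigma_{l-1}\le\theta\Sigma_l$ with $\theta:=1-1/C_2$. Also $\Sigma_l\le4C_2$. Hence $\norm{\bz(t)}=\Sigma_0\le4C_2\theta^{\min\{t,T-t\}}$.

\emph{Part (ii).} From any $\bx$, follow an optimal $(T-1)$-step trajectory up to time $t=\lfloor(T-1)/2\rfloor$, and continue optimally for $T-t$ further steps. By \eqref{eq:W} and part (i),
\[
W_T(\bx)-W_{T-1}(\bx)\le W_{T-t}(\bx(t))-W_{T-1-t}(\bx(t))\le\epsilon_T:=8KC_2\theta^{\lfloor(T-1)/2\rfloor}.
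\]
Let $\Gamma_T$ be the set of pairs $(\bx,\bu)$ in which $\bu$ is an MPC control at $\bx$. It is closed because $W_T$ and $W_{T-1}$ are continuous. Along any infinite trajectory in $\Gamma_T$,
\[
\bc\cdot\bw(t)=W_T(\bx(t))-W_{T-1}(\bx(t+1))\le W_T(\bx(t))-W_T(\bx(t+1))+\epsilon_T .
\]
By \eqref{eq:hyp}, the upper long-run average of $\norm{\bz(t)}$ is at most $C_1\epsilon_T$. On the other hand, $\delta(\bx)=0$ implies $\norm{\bx-\bx^*}\ge\min_sx_s^*$. Choose $T_1$ so that $C_1\epsilon_T<\min_sx_s^*$ for all $T\ge T_1$. Then $\Gamma_T$ satisfies the hypothesis of Lemma~\ref{lem:escape}, which gives (ii). \qed

\end{document}
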